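# Two-Step Estimation of Strategic Network Formation with Clustering and Continuous Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network formation game of Ridder and Sheng (2020), in which $n$ privately informed individuals value friends in common. Their estimator is asymptotically normal at rate $n$ if characteristics take finitely many values, the equilibrium is symmetric, an auxiliary problem has a regular saddle point, and the exact choice probabilities are differentiable. We construct a simulation-free estimator with the same rate, a centered normal limit and consistent standard errors. If the reciprocity effect is below an explicit bound, characteristics can be arbitrary bounded vectors, and the equilibrium need be neither symmetric nor smooth in them. With finite types and a symmetric equilibrium, no such bound is needed. The differentiability condition is dropped and the saddle point condition is weakened. The main tool is an explicit order-$1/n$ expansion of link probabilities and covariances for interaction matrices of any rank and sign. It also shows that the usual limiting approximation can bias an estimator by the order of its standard error.

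**Keywords:** network formation, incomplete information, clustering, continuous covariates, bias correction, cavity method

## 1 Introduction

People rarely evaluate their links one at a time. A favor is safer, for instance, when the two parties have a contact in common (Jackson, Rodriguez-Barraquer and Tan, 2012). Measuring such preferences calls for a game-theoretic model, and often only one network is available to estimate it.

Under complete information, inference must confront multiple equilibria and dependence across the whole network (de Paula, Richards-Shubik and Tamer, 2018; Sheng, 2020; Gao and Li, 2026). Leung (2015) showed that private information helps, because links sent by different individuals become conditionally independent. His approach has been extended to undirected links by Comola and Dekel (2023) and to correlated individual effects by Wu (2024). In these three papers, utility is additive in one's own links.

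Ridder and Sheng (2020), henceforth RS, remove additivity. They linearize the utility by a Legendre transform and obtain a two-step estimator that is asymptotically normal at rate $n$ (their Theorem 4.2). To our knowledge, this is the strongest result available for the nonseparable model. It uses a fixed finite set of types twice: to make the auxiliary variable of the transform finite dimensional, and to estimate beliefs by cell frequencies in a symmetric equilibrium. It also assumes that the exact choice probabilities, which have to be simulated, have no kinks near the truth. RS leave open both continuous characteristics and the theory of their simulation-free approximation.

In this paper, we obtain inference at rate $n$ without types. When the reciprocity effect is moderate (below 4 in absolute value in the logit model), we do not pool or smooth over similar pairs at all. The characteristics can then be continuous, their dimension does not affect the rate, and the equilibrium can be asymmetric. Stronger reciprocity is allowed when pairs can be pooled, as in RS. We need a smooth shock distribution, such as the logistic or the normal, and a stability condition that follows from the saddle point condition of RS.

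There are two obstacles. First, without types the matrix of interactions among one's own links can have rank $n-1$. Second, an error of order $1/n$ in a link probability is as large as the standard error, so a limiting approximation is not accurate enough. We address both by pinning one or two links and computing how the rest of the portfolio responds. This gives link probabilities and covariances up to $o(1/n)$. We then fit a binary choice model in which observed network statistics replace their expectations, and we subtract an explicit bias.

Several ingredients have precedents. Pinning is the cavity method of statistical physics (Mézard, Parisi and Virasoro, 1987), and one of our correction terms is an analogue of the reaction term of Thouless, Anderson and Palmer (1977). Covering the set of possible interaction terms is a standard route to mean-field approximations (Chatterjee and Dembo, 2016; Basak and Mukherjee, 2017), and our cover is Maurey's (Pisier, 1981). Lee, Deb and Mukherjee (2025) prove central limit theorems for random field Ising models at high temperature. An optimal portfolio corresponds to zero temperature, which their results do not cover. Regressing links on observed statistics goes back to Strauss and Ikeda (1990), and RS use such a regression for starting values. The bias correction is in the spirit of Hahn and Newey (2004) and Graham (2017).

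Section 2 presents the model. Section 3 expands the optimal link choices. Section 4 contains the estimator and the main theorem. Section 5 returns to finite types, and Section 6 concludes. Proofs are in Appendix A and supporting lemmas are in Appendix B.

## 2 Model

There are $n$ individuals with public characteristics $X=(X_1,\dots,X_n)$, which we treat as fixed. The variable $G_{ij}\in\{0,1\}$ indicates a link sent by $i$ to $j$, and $G_i=(G_{ij})_{j\ne i}$. Sums $\sum_{ij}$ run over the $N=n(n-1)$ ordered pairs.

**Utility.** We use specification (2.1)–(2.3) of RS, with closure effects that are linear in the parameters. Up to a positive factor, the utility of $i$ is

$$
\sum_{j\ne i}G_{ij}\Big(X_{ij}'\beta+\rho G_{ji}+\frac1{n-2}\sum_{k\ne i,j}\big(\alpha_1G_{kj}+\alpha_2G_{jk}+\tfrac12G_{ik}v_{i,jk}(G)\big)-\epsilon_{ij}\Big),
$$

where

$$
v_{i,jk}(G)=(G_{jk}+G_{kj})\,d_{1,jk}'\gamma_1+\frac1{n-3}\sum_{l\ne i,j,k}(G_{jl}G_{lk}+G_{kl}G_{lj})\,d_{2,jk}'\gamma_2 .
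$$

The vector $X_{ij}$ contains a constant, $X_i$ and measures of homophily. The vectors $d_{1,jk}$ and $d_{2,jk}$ are known symmetric functions of $(X_j,X_k)$. The coefficient $\rho$ measures reciprocity.

Let $\gamma=(\alpha_1,\alpha_2,\gamma_1',\gamma_2')'$ and $\theta_u=(\beta',\rho,\gamma')'$. Define the vector of network statistics $Z_{ij}(G)$ by

$$
Z_{ij}(G)'\gamma=\frac1{n-2}\sum_{k\ne i,j}\big(\alpha_1G_{kj}+\alpha_2G_{jk}+G_{ik}v_{i,jk}(G)\big)\quad\text{for all }\gamma .
$$

**Information.** Only $i$ observes $\epsilon_i=(\epsilon_{ij})_{j\neq i}$. The parameter is $\theta=(\theta_u',\theta_\epsilon')'$, with any known components omitted.

**Assumption 1.** *(i) The $\epsilon_{ij}$ are i.i.d. given $X$, with a cdf $F(t;\theta_\epsilon)$ that is four times continuously differentiable in $(t,\theta_\epsilon)$. The density $f$ is positive and bounded. (ii) The vectors $X_{ij}$, $d_{1,jk}$ and $d_{2,jk}$ are uniformly bounded. (iii) The true value $\theta_0$ is interior to a compact set $\Theta$.*

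We omit $\theta_\epsilon$ at its true value and write $\bar f=\sup_tf(t)$.

**Equilibrium.** For each $n$, the data come from a Bayesian Nash equilibrium selected independently of the shocks. We condition on this equilibrium and write $p_{ij}=\mathbb EG_{ij}$. The rows $G_i$ are independent, and the links in each product above have distinct senders. Hence $G_i$ maximizes

$$
H_i(g)=g'(u_i-\epsilon_i)+\tfrac12g'A_ig\quad\text{over }g\in\{0,1\}^{n-1},\tag{2.1}
$$

where

$$
u_{ij}=X_{ij}'\beta+\rho p_{ji}+\frac1{n-2}\sum_{k\ne i,j}(\alpha_1p_{kj}+\alpha_2p_{jk}),\qquad A_{i,jk}=\frac{v_{i,jk}(p)}{n-2}1\{j\neq k\}.
$$

The matrix $A_i$ is symmetric with zero diagonal, and for some constant $K\ge1$,

$$
|u_{ij}|\le K,\qquad |A_{i,jk}|\le K/n.\tag{2.2}
$$

The expected marginal utility of a link, apart from its shock, is

$$
u_{ij}+(A_ip_i)_j=z_{ij}'\theta_u,\qquad z_{ij}=(X_{ij}',\,p_{ji},\,Z_{ij}(p)')'.\tag{2.3}
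$$

## 3 Optimal Link Choices

This section applies to any problem (2.1) that satisfies (2.2) with $A_i$ symmetric and zero on the diagonal. It therefore also covers quadratic bundle choice outside networks.

Take a set $\mathcal J$ of at most two targets and a vector $a\in[0,1]^{\mathcal J}$. A *pinned optimum* $G_i^a$ maximizes $H_i$ when the coordinates in $\mathcal J$ are held at $a$ and the others are binary. It does not depend on the shocks in $\mathcal J$. The case $\mathcal J=\emptyset$ gives $G_i$.

**Lemma 3.1.** *Under Assumption 1, with $\mathcal J=\{j\}$, we have almost surely*

$$
G_{ij}=1\{\epsilon_{ij}\le\tau_{ij}\},\qquad \tau_{ij}=u_{ij}+\int_0^1(A_iG_i^a)_j\,da .
$$

*The threshold $\tau_{ij}$ is independent of $\epsilon_{ij}$.*

*Proof.* See Appendix A.1.

Thus $p_{ij}=\mathbb EF(\tau_{ij})$ exactly. To locate the threshold, let $\chi(x)=\int_{1/2}^xF^{-1}(t)\,dt$ and consider the deterministic counterpart of (2.1),

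$$
\Psi_i(x)=u_i'x+\tfrac12x'A_ix-\sum_{j\ne i}\chi(x_j),\qquad x\in(0,1)^{n-1}.
$$

This function increases in $x_j$ below $F(-2K)$ and decreases above $F(2K)$. It therefore has a maximizer $\pi_i$, which satisfies

$$
\pi_{ij}=F(h_{ij}),\qquad h_i=u_i+A_i\pi_i .
$$

Let $f_{ij}$ and $\dot f_{ij}$ be the density and its derivative at $h_{ij}$. Put $\sigma_{ij}^2=\pi_{ij}(1-\pi_{ij})$ and $D_i=\operatorname{diag}(f_{ij})_{j\ne i}$.

**Assumption 2.** *(i) For every $\delta>0$ there is $\zeta>0$ such that, for all large $n$ and all $i$, $\|x-\pi_i\|_1\ge\delta n$ implies $\Psi_i(x)\le\Psi_i(\pi_i)-\zeta n$. (ii) For large $n$, the matrices $L_i=(I-D_iA_i)^{-1}$ exist and have uniformly bounded operator norms.*

Part (i) says that nobody is nearly indifferent between two very different portfolios. Part (ii) is a strict second-order condition. Neither requires concavity of $\Psi_i$ or uniqueness of the equilibrium. Section 5.1 derives both from the assumptions of RS. They also have a primitive sufficient condition.

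**Proposition 3.1.** *Under Assumption 1, Assumption 2 holds if $\bar f\lambda_{\max}(A_i)\le1-c$ for some $c>0$ and all $i$ and $n$. In particular, it holds in every equilibrium if $2\bar f\max_{jk}(|d_{1,jk}'\gamma_1|+|d_{2,jk}'\gamma_2|)\le1-c$.*

*Proof.* See Appendix A.1.

Define

$$
M_i=A_iL_i,\qquad W_i=M_i\operatorname{diag}(\sigma_{ij}^2)_{j\neq i}M_i .
$$

The entry $M_{i,jk}$ measures the interaction between links $ij$ and $ik$ after the other links of $i$ have adjusted. Both matrices are symmetric with entries of order $1/n$.

Let $Y_{ij}=1\{\epsilon_{ij}\le h_{ij}\}$ and $\xi_i=Y_i-\pi_i$, and set

$$
r_n=n^{-1/2}\log n,\qquad \eta_n=n^{-1/16}.
$$

Note that $\eta_nr_n^2=o(1/n)$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-k})$ for every $k$. All orders of magnitude in the paper are uniform over individuals.

**Theorem 3.1.** *Under Assumptions 1 and 2, the following hold.*

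*(i) We have $\Pr(G_{ij}\ne Y_{ij})=O(r_n)$. Uniformly over nonrandom $w$ with $\|w\|_\infty\le1/n$, w.h.p.*

$$
\|G_i-Y_i\|_1=O(nr_n),\qquad w'(G_i-p_i)=w'L_i\xi_i+O(\eta_nr_n)=O(r_n).
$$

*(ii) We have $p_{ij}=\pi_{ij}+O(1/n)$ and*

$$
p_{ij}=F\big(u_{ij}+(A_ip_i)_j\big)+b_{ij}+O(\eta_nr_n^2),\qquad b_{ij}=f_{ij}\big(\tfrac12-\pi_{ij}\big)M_{i,jj}+\tfrac12\dot f_{ij}W_{i,jj}.\tag{3.1}
$$

*(iii) The off-diagonal entries of $\Omega_i=\operatorname{Var}(G_i)$ are*

$$
\Omega_{i,jk}=(f_{ij}\sigma_{ik}^2+f_{ik}\sigma_{ij}^2)M_{i,jk}+f_{ij}f_{ik}W_{i,jk}+O(\eta_nr_n^2).\tag{3.2}
$$

*In particular, $\Omega_i$ has bounded operator norm.*

*Proof.* See Appendix A.1.

The two terms in $b_{ij}$ have different origins. Forming link $ij$ changes the other links of $i$, and this feeds back on the value of $ij$ by $M_{i,jj}$ on average. The threshold counts half of this feedback, because it integrates over $a$. The expected marginal utility counts the fraction $\pi_{ij}$. The difference gives the first term. The second term comes from the variance of the threshold.

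**Remark 3.1.** We do not use the representation in Theorem 3.1 of RS, which needs a qualification when the interaction matrix has a negative eigenvalue. Take $n=3$, one type, $u_{ij}=0$ and $v_{i,jk}=-1$. Their auxiliary variable minimizes $\frac12\sum_{l\neq i}[\frac12-2\omega-\epsilon_{il}]_++\omega^2$. On the event $0<\epsilon_{ij}<\frac12<\epsilon_{ik}$, the minimum is at the kink $\omega=\frac14-\frac12\epsilon_{ij}$, and their formula gives $G_{ij}=1$. The optimal portfolio on this event is empty.

## 4 Estimation

By (2.3) and (3.1), link probabilities follow a binary choice model with regressors $z_{ij}$, up to a known term of order $1/n$. It remains to estimate these regressors.

**First step.** The observed statistic $Z_{ij}(G)$ is unbiased for $Z_{ij}(p)$ and has variance of order $1/n$, whatever the characteristics are. The only regressor that is not an average is the belief $p_{ji}$. We either solve for it or estimate it by pooling.

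**Assumption 3.** *One of the following is known to hold.*

*(a) $\sup_{\theta\in\Theta}|\rho|\sup_tf(t;\theta_\epsilon)<1$.*

*(b) There are known weights $a_{ij}(e)$ on links $e\ne ij$ with $\sum_ea_{ij}(e)p_e=p_{ji}+o(1/n)$. The quantities $n|a_{ij}(e)|$, $\sum_e|a_{ij}(e)|$ and $\sum_{ij}|a_{ij}(e)|$ are uniformly bounded.*

Case (a) restricts neither the characteristics nor the selection of the equilibrium. In the logit model it reads $|\rho|<4$, which both point estimates in RS satisfy. Case (b) holds in a symmetric equilibrium if each type has at least $c\sqrt n$ members: average over the links other than $ij$ that have the same pair of types as $ji$.

In case (a), let $S_{ij}(G)=(Z_{ij}(G),Z_{ji}(G))$. For $s=(s_1,s_2)$, define $\mu_{ij}(s,\theta)$ as the first component of the unique solution of

$$
\mu=F(X_{ij}'\beta+\rho\tilde\mu+s_1'\gamma;\theta_\epsilon),\qquad \tilde\mu=F(X_{ji}'\beta+\rho\mu+s_2'\gamma;\theta_\epsilon).\tag{4.1}
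$$

In case (b), let $S_{ij}(G)=(Z_{ij}(G),\sum_ea_{ij}(e)G_e)$ and $\mu_{ij}(s,\theta)=F(X_{ij}'\beta+\rho s_2+s_1'\gamma;\theta_\epsilon)$.

**Second step.** Let $\hat\theta_n$ maximize over $\Theta$ the quasi-likelihood

$$
\mathcal L_n(\theta)=\frac1N\sum_{ij}\Big[G_{ij}\log\mu_{ij}(S_{ij}(G),\theta)+(1-G_{ij})\log\big(1-\mu_{ij}(S_{ij}(G),\theta)\big)\Big].
$$

The fitted probabilities are $\hat p_{ij}=\mu_{ij}(S_{ij}(G),\hat\theta_n)$. The score uses the instrument $q_{ij}(s,\theta)=\nabla_\theta\mu_{ij}/[\mu_{ij}(1-\mu_{ij})]$.

**Bias correction.** Unless arguments are shown, $\mu_{ij}$, $q_{ij}$ and their derivatives are evaluated at $(S_{ij}(p),\theta_0)$. For a set $E$ of links, $\partial_ES_{ij}$ is the mixed partial derivative of the polynomial $S_{ij}$, evaluated at $p$ unless stated otherwise.

The error in $S_{ij}(G)$ matters through its variance and its covariance with $G_{ij}$. To the required order, these are

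$$
\mathcal V_{ij}=\sum_k\sum_{l,m\ne k}\partial_{kl}S_{ij}\,\Omega_{k,lm}\,\partial_{km}S_{ij}'+\sum_{|E|\ge2}\partial_ES_{ij}\,\partial_ES_{ij}'\prod_{e\in E}p_e(1-p_e),
$$

$$
\mathcal C_{ij}=\sum_{l\ne i,j}\partial_{il}S_{ij}\,\Omega_{i,lj}.
$$

Put $\bar b_{ij}=(b_{ij}+\rho_0f_{ij}b_{ji})/(1-\rho_0^2f_{ij}f_{ji})$ in case (a) and $\bar b_{ij}=b_{ij}$ in case (b). Define

$$
B_n=\frac1N\sum_{ij}\Big[q_{ij}\Big(\bar b_{ij}-\tfrac12\operatorname{tr}(\nabla_s^2\mu_{ij}\,\mathcal V_{ij})\Big)+\nabla_{s'}q_{ij}\big(\mathcal C_{ij}-\mathcal V_{ij}\nabla_s\mu_{ij}\big)\Big].\tag{4.2}
$$

The instrument adjusted for the first step, the Jacobian and the variance are

$$
\tilde q_e=q_e-\sum_{ij}q_{ij}\nabla_{s'}\mu_{ij}\,\partial_eS_{ij},\qquad J_n=\frac1N\sum_{ij}q_{ij}\nabla_{\theta'}\mu_{ij},\qquad \Sigma_n=\frac1N\sum_i\sum_{j,k\ne i}\tilde q_{ij}\Omega_{i,jk}\tilde q_{ik}' .
$$

To estimate these quantities, replace $\theta_0$ by $\hat\theta_n$ and both $p$ and $\pi$ by $\hat p$. For $\Omega_i$, use $\hat p_{ij}(1-\hat p_{ij})$ on the diagonal and the leading terms of (3.2) elsewhere. The corrected estimator is

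$$
\tilde\theta_n=\hat\theta_n-\hat J_n^{-1}\hat B_n .
$$

The correction is computed once, with one matrix inversion per individual. No step involves simulation or optimization over portfolios.

**Asymptotic analysis.** The last assumption gives identification.

**Assumption 4.** *There is $c>0$ such that, for all large $n$ and all $\theta\in\Theta$,*

$$
\frac1N\sum_{ij}\big[F(z_{ij}'\theta_u;\theta_\epsilon)-F(z_{ij}'\theta_{u0};\theta_{\epsilon0})\big]^2\ge c\|\theta-\theta_0\|^2 .
$$

When $F$ is known, this says exactly that the smallest eigenvalue of $N^{-1}\sum_{ij}z_{ij}z_{ij}'$ is bounded away from zero. The rank condition of the separable model therefore suffices in the nonseparable one.

**Theorem 4.1 (Consistency).** *Under Assumptions 1–4, $\hat\theta_n-\theta_0=o_p(1)$ and $\max_{ij}|\hat p_{ij}-p_{ij}|=o_p(1)$.*

*Proof.* See Appendix A.2.

**Theorem 4.2 (Asymptotic Distribution).** *Under Assumptions 1–4, $J_n^{-1}$, $\Sigma_n$ and $nB_n$ are bounded, $\hat B_n-B_n=o_p(1/n)$, and*

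$$
\tilde\theta_n-\theta_0=J_n^{-1}\frac1N\sum_{ij}\tilde q_{ij}(G_{ij}-p_{ij})+o_p(1/n)=O_p(1/n).
$$

*If also $\liminf_n\lambda_{\min}(\Sigma_n)>0$, then*

$$
\sqrt{n(n-1)}\;\hat\Sigma_n^{-1/2}\hat J_n(\tilde\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,I).
$$

*Proof.* See Appendix A.2.

The theorem holds along any sequence of characteristics and equilibria that satisfies the assumptions. The condition on $\Sigma_n$ serves only to standardize the estimator, and RS likewise need their variance matrix to be invertible.

The first step estimates $N$ vectors, each with an error of order $n^{-1/2}$, yet the rate is $n$. The reason is that every link has bounded total influence on these vectors. The linear part of the errors is absorbed by $\tilde q$. The nonlinear part concentrates around its mean, which $\hat B_n$ removes.

## 5 Finite Types

### 5.1 Comparison of Assumptions

Suppose that there are $T$ types with shares bounded away from zero and that the equilibrium is symmetric. Fix $i$. Let $\mathbf Z$ be the $(n-1)\times T$ matrix of type indicators. Let $V=\Phi\Lambda\Phi'$ be the spectral decomposition of the $T\times T$ matrix of values of $v_{i,jk}(p)$. Put

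$$
\tilde A=\frac{\mathbf ZV\mathbf Z'}{n-2},\qquad \tilde u_j=u_{ij}-\tfrac12\tilde A_{jj},\qquad t(\omega)=\tilde u+\frac{n-1}{n-2}\mathbf Z\Phi\Lambda\omega .
$$

Up to a constant, the population auxiliary function of RS is

$$
\Pi(\omega)=\frac1{n-1}\sum_j\phi(t_j(\omega))-\frac{n-1}{2(n-2)}\omega'\Lambda\omega,\qquad \phi(t)=tF(t)-\chi(F(t)).
$$

Write $\omega_+$ for the coordinates with positive eigenvalues and $\omega_-$ for the others. We use three conditions of RS, uniformly in $i$ and large $n$.

- **(R1)** $\Pi$ has a stationary point $\omega^*$, and $\omega^*_+$ maximizes $\Pi(\cdot,\omega_-^*)$. For each $\delta>0$, the loss from this maximum is bounded away from zero when $\|\Lambda_+(\omega_+-\omega_+^*)\|\ge\delta$. This is the maximization half of their saddle point condition, Assumption O.F.1(ii).
- **(R2)** With $\tilde D=\operatorname{diag}f(t_j(\omega^*))$, the matrix $I_T-V\mathbf Z'\tilde D\mathbf Z/(n-2)$ has a bounded inverse. This is their Assumption O.F.1(iii).
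- **(R3)** Let $P_{ij}(\theta,p)$ be the best-response link probability. For some bounded nonrandom instruments $q^0_{ij}$ and each $\delta>0$, the moment $N^{-1}\sum_{ij}q_{ij}^0(p_{ij}-P_{ij}(\theta,p))$ is bounded away from zero on $\|\theta-\theta_0\|>\delta$. This is their Assumption 4(ii).

**Proposition 5.1.** *In this setting, suppose that Assumption 1 holds. Then Assumption 3(b) holds, and (R1)–(R2) imply Assumption 2. If $F$ is known, (R1)–(R3) imply Assumption 4.*

*Proof.* See Appendix A.3.

For logit and probit shocks, Assumptions 2–4 thus follow from the conditions of RS. Their Assumption 5, on the differentiability and the Jacobian of $P_{ij}$, is not used.

### 5.2 Limiting Approximation

To avoid simulation in their application, RS replace $P_{ij}$ by $F(t_j(\omega^*))$. We show that this substitution can invalidate inference even as $n\to\infty$.

Take one type and logistic shocks. Let the utility contain only an unknown intercept $\beta$ and the triadic term, with $d_{1,jk}=1$ and known $\gamma_1\in(0,2)$. If $\bar G$ is the link density, the approximated moment condition is solved by

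$$
\check\beta_n=F^{-1}(\bar G)-\frac{2\gamma_1\bar G}{n-2}\Big((n-1)\bar G-\frac12\Big).\tag{5.1}
$$

**Proposition 5.2.** *Consider symmetric equilibria whose link probability converges to $\bar p$, and let $\lambda=2\gamma_1\bar p^2(1-\bar p)$. Then*

$$
n(\check\beta_n-\beta_0)\xrightarrow{d}\mathcal N\left(\frac{\gamma_1\bar p(1-2\bar p)}{(1-\lambda)^2},\ \frac{(1-2\lambda)^2}{\bar p(1-\bar p)(1-\lambda)^2}\right).
$$

*For $\gamma_1=1.5$ and $\beta_0=\log4-1.92$, such equilibria exist with $\bar p=0.8$.*

*Proof.* See Appendix A.3.

At these values the bias is about two standard deviations. A nominal 95% interval based on the correct variance has limiting coverage of about 48%. The interval from Theorem 4.2 has limiting coverage of 95%.

## 6 Conclusion

Finite types are not needed to estimate preferences for friends in common at rate $n$. Link probabilities obey a binary choice equation with an explicit correction of order $1/n$, and observed network statistics are accurate enough to serve as its regressors. Subtracting the resulting bias gives standard inference without simulation.

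Like RS, we consider dense directed networks. We assume more smoothness of the shock distribution than they state, and we make no claim of efficiency. We do not cover strong reciprocity when pairs cannot be pooled, since (4.1) may then have several solutions for each pair. Nor do we cover individuals who are nearly indifferent between very different portfolios.

## A Appendix

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\tilde G=G-p$. Scalar functions act on vectors coordinatewise. The positive constants $c$ and $C$ do not depend on $n$ or on individuals. We drop the index $i$ when only one individual is involved.

Every variable that we bound w.h.p. is also bounded by a fixed power of $n$. Such bounds therefore carry over to moments, and they can be imposed for polynomially many variables at once. Lemmas B.1–B.4 do not use Theorem 3.1. Lemmas B.6 and B.7 do.

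### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** For any $\mathcal J$, let $H^*(a)=H(G^a)+\sum_{j\in\mathcal J}a_j\epsilon_j$. This does not depend on the shocks in $\mathcal J$. Since $A_{jj}=0$, it is a maximum of finitely many affine functions of $a_j$. Hence, for all but finitely many $a_j$,

$$
\partial H^*(a)/\partial a_j=u_j+(AG^a)_j.\tag{A.1}
$$

With $\mathcal J=\{j\}$, the link is formed exactly when $\epsilon_j\le H^*(1)-H^*(0)$, apart from a tie of probability zero. Integrating (A.1) gives the result. ∎

**Proof of Proposition 3.1.** We have $\chi''\ge1/\bar f$, so $-\nabla^2\Psi\succeq(c/\bar f)I$. Therefore $\Psi(\pi)-\Psi(x)\ge c\|x-\pi\|_1^2/(2\bar fn)$, which gives part (i). Moreover $L=(D^{-1}-A)^{-1}D^{-1}$, and $D^{-1}$ is bounded because $|h_j|\le2K$. This gives part (ii). For the last claim, bound $\lambda_{\max}(A)$ by the largest absolute row sum. ∎

**Proof of Theorem 3.1.** Lemma B.3 shows that, w.h.p., all pinned optima satisfy

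$$
\|u+AG^a-h-M\xi\|_\infty\le C\eta_nr_n,\qquad \|M\xi\|_\infty\le r_n.\tag{A.2}
$$

*Part (ii).* Take $\mathcal J=\{j\}$. By Lemma 3.1 and (A.2), $\tau_j=h_j+(M\xi)_j+O(\eta_nr_n)$ w.h.p. Consequently

$$
\mathbb E\tau_j=h_j+O(\eta_nr_n),\qquad \operatorname{Var}\tau_j=W_{jj}+O(\eta_nr_n^2),\qquad \mathbb E|\tau_j-\mathbb E\tau_j|^3=O(r_n^3).
$$

A Taylor expansion gives

$$
p_j=\mathbb EF(\tau_j)=F(\mathbb E\tau_j)+\tfrac12\dot f_jW_{jj}+O(\eta_nr_n^2).\tag{A.3}
$$

Integrating Lemma B.4 over $a$ gives

$$
\mathbb E\tau_j=u_j+\mathbb E(AG^0)_j+\tfrac12M_{jj}+O(\eta_nr_n^2).
$$

Next, $(AG)_j=(AG^0)_j+G_j\Delta$, where $\Delta=(AG^1-AG^0)_j$ does not depend on $\epsilon_j$. By (A.2), w.h.p. $\Delta=O(\eta_nr_n)$ and $F(\tau_j)=\pi_j+O(r_n)$. Integrating out $\epsilon_j$ and using Lemma B.4 again,

$$
(Ap)_j=\mathbb E(AG^0)_j+\mathbb E[F(\tau_j)\Delta]=\mathbb E(AG^0)_j+\pi_jM_{jj}+O(\eta_nr_n^2).
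$$

It follows that $\mathbb E\tau_j=u_j+(Ap)_j+(\frac12-\pi_j)M_{jj}+O(\eta_nr_n^2)$. Substitution in (A.3) proves (3.1).

Taking expectations in (A.2) gives $\|A(p-\pi)\|_\infty=O(\eta_nr_n)$. Expanding (3.1) around $h$ then yields $(I-DA)(p-\pi)=b+O(\eta_nr_n^2)$ coordinatewise. Since $L$ has bounded absolute row sums, $p-\pi=O(1/n)$.

*Part (i).* The bounds that hold w.h.p. follow from Lemmas B.2(a) and B.3, from $p-\pi=O(1/n)$, and from Hoeffding's inequality for $w'L\xi$. If $G_j\ne Y_j$, then $|\epsilon_j-h_j|\le\|A(G-\pi)\|_\infty$, which is at most $2r_n$ w.h.p. Hence $\Pr(G_j\ne Y_j)=O(r_n)$.

*Part (iii).* Take $\mathcal J=\{j,k\}$ and define

$$
t_j=H^*(1,0)-H^*(0,0),\qquad t_k=H^*(0,1)-H^*(0,0),\qquad \Gamma=H^*(1,1)-H^*(0,1)-t_j .
$$

By (A.1), $\Gamma=\int_0^1(AG^{(a,1)}-AG^{(a,0)})_j\,da$. Thus (A.2) gives, w.h.p., $\Gamma=O(\eta_nr_n)$ and $t_l=h_l+(M\xi)_l+O(\eta_nr_n)$ for $l=j,k$. Lemma B.4 gives $\mathbb E\Gamma=M_{jk}+O(\eta_nr_n^2)$.

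Condition on the shocks outside $\mathcal J$. The pair $(G_j,G_k)$ maximizes

$$
g_j(t_j-\epsilon_j)+g_k(t_k-\epsilon_k)+\Gamma g_jg_k .
$$

Let $I_l=1\{\epsilon_l\le t_l\}$ and $I_l^+=1\{\epsilon_l\le t_l+\Gamma\}$. The event that $|\epsilon_l-t_l|\le|\Gamma|$ for both $l$ has conditional probability $O(\Gamma^2)$. Outside it, one of the two choices does not depend on the other, and

$$
G_j=I_j+(I_j^+-I_j)I_k,\qquad G_k=I_k+(I_k^+-I_k)I_j,
$$

$$
G_jG_k=I_jI_k+(I_j^+-I_j)I_k+(I_k^+-I_k)I_j .
$$

The conditional covariance is therefore

$$
\Gamma\big[f(t_j)F(t_k)(1-F(t_k))+f(t_k)F(t_j)(1-F(t_j))\big]+O(\Gamma^2).
$$

Its expectation is $M_{jk}(f_j\sigma_k^2+f_k\sigma_j^2)+O(\eta_nr_n^2)$. The conditional means are $\pi_l+f_l(M\xi)_l+O(\eta_nr_n)$ w.h.p., so their covariance is $f_jf_kW_{jk}+O(\eta_nr_n^2)$. Adding the two proves (3.2). The absolute row sums of $\Omega$ are then bounded, and so is its operator norm. ∎

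### A.2 Proofs in Section 4

Write $s_{ij}=S_{ij}(p)$ and $\Delta_{ij}=S_{ij}(G)-s_{ij}$. The arguments of $\mu_{ij}$ range over a fixed compact set. By Assumption 1, and the implicit function theorem in case (a), $\mu_{ij}$ is bounded away from 0 and 1 and has uniformly bounded derivatives up to order four. Hence $q_{ij}$ has uniformly bounded derivatives up to order three.

Equations (2.3) and (3.1) imply

$$
p_{ij}=\mu_{ij}+\bar b_{ij}+o(1/n).\tag{A.4}
$$

This is immediate in case (b). In case (a), subtract (4.1) from (3.1) for both $ij$ and $ji$. The contraction property shows that both differences are $O(1/n)$. They therefore satisfy $p_{ij}-\mu_{ij}=\rho_0f_{ij}(p_{ji}-\mu_{ji})+b_{ij}+o(1/n)$ and its counterpart for $ji$. Solving these two equations gives (A.4).

**Proof of Theorem 4.1.** Write $\mu_{ij}(\theta)=\mu_{ij}(s_{ij},\theta)$. The difference $|F(z_{ij}'\theta_u;\theta_\epsilon)-\mu_{ij}(\theta)|$ is at most $|p_{ji}-\mu_{ji}(\theta)|$ in case (a) and is $o(1/n)$ in case (b). By (3.1) and Assumption 4,

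$$
\frac1N\sum_{ij}(\mu_{ij}(\theta)-p_{ij})^2\ge c\|\theta-\theta_0\|^2-O(n^{-2}).\tag{A.5}
$$

The sixth moments in Lemma B.6 and a union bound give $\max_{ij}\|\Delta_{ij}\|=o_p(1)$. Replacing $S_{ij}(G)$ by $s_{ij}$ thus changes $\mathcal L_n$ by $o_p(1)$, uniformly in $\theta$. The same is true if we then replace $G_{ij}$ by $p_{ij}$, because the difference is equicontinuous in $\theta$ and has mean zero and variance $O(1/N)$.

Up to a constant, the resulting criterion is minus the average Kullback–Leibler divergence between Bernoulli laws with means $p_{ij}$ and $\mu_{ij}(\theta)$. This average is $o(1)$ at $\theta_0$. By Pinsker's inequality, it is at least twice the left side of (A.5). Hence $\hat\theta_n$ is consistent. Finally, $|\hat p_{ij}-p_{ij}|\le C(\|\Delta_{ij}\|+\|\hat\theta_n-\theta_0\|+1/n)$ when $\hat\theta_n$ is near $\theta_0$. ∎

**Proof of Theorem 4.2.** Let $\psi_{ij}(g,s)=q_{ij}(s,\theta_0)(g-\mu_{ij}(s,\theta_0))$ and

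$$
\mathcal T(G)=\sum_{ij}\psi_{ij}(G_{ij},S_{ij}(G))=N\nabla_\theta\mathcal L_n(\theta_0).
$$

*Step 1: the mean of the score.* Write

$$
\psi_{ij}=q_{ij}(s_{ij}+\Delta_{ij})\tilde G_{ij}+q_{ij}(s_{ij}+\Delta_{ij})\big(p_{ij}-\mu_{ij}(s_{ij}+\Delta_{ij})\big),
$$

and expand both terms to second order in $\Delta_{ij}$. By Lemma B.6, the remainders have mean $O(r_n^3)$, and the first term has mean $\nabla_{s'}q_{ij}\,\mathcal C_{ij}+o(1/n)$. By the same lemma and (A.4), the second has mean

$$
q_{ij}\big(\bar b_{ij}-\tfrac12\operatorname{tr}(\nabla_s^2\mu_{ij}\mathcal V_{ij})\big)-\nabla_{s'}q_{ij}\,\mathcal V_{ij}\nabla_s\mu_{ij}+o(1/n).
$$

Hence $\mathbb E\mathcal T(G)/N=B_n+o(1/n)$, and $B_n=O(1/n)$.

*Step 2: the fluctuation of the score.* By Lemma B.7,

$$
\mathcal T(G)-\mathbb E\mathcal T(G)=\sum_i\varphi_i+o_p(n),\qquad \varphi_i=\sum_{j\ne i}\tilde q_{ij}\tilde G_{ij}.
$$

The $\varphi_i$ are independent and centered, with total variance $N\Sigma_n$. The $\tilde q_{ij}$ are bounded by Lemma B.5, so $\Sigma_n$ is bounded. Theorem 3.1(i) gives

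$$
N^{-2}\sum_i\mathbb E\|\varphi_i\|^4\le Cn^{-3}(nr_n)^4\to0 .
$$

If $\lambda_{\min}(\Sigma_n)$ is bounded away from zero, Lyapunov's theorem yields $(N\Sigma_n)^{-1/2}\sum_i\varphi_i\xrightarrow{d}\mathcal N(0,I)$.

*Step 3: the Hessian.* Apply (A.5) at $\theta_0+tv$, with $\|v\|=1$ and a small fixed $t>0$. This gives

$$
\frac{t^2}N\sum_{ij}(v'\nabla_\theta\mu_{ij})^2\ge ct^2-Ct^3-O(1/n).
$$

Thus $\lambda_{\min}(J_n)$ is bounded away from zero. The replacements used in the proof of Theorem 4.1 show that $-\nabla^2_\theta\mathcal L_n(\theta)=J_n+o_p(1)$, uniformly on any shrinking neighborhood of $\theta_0$. Since $\theta_0$ is interior, the first-order condition gives

$$
\hat\theta_n-\theta_0=J_n^{-1}\Big(B_n+\frac1N\sum_i\varphi_i\Big)+o_p(1/n).\tag{A.6}
$$

*Step 4: the plug-in estimators.* By Theorem 4.1, the entries of $nA_i$, $h_i$ and $D_i$ are estimated uniformly consistently. By Assumption 2(ii), $\max_i\|\hat L_i-L_i\|=o_p(1)$. The identity $M=A+ALDA$ then shows that the entries of $nM_i$ are estimated uniformly consistently. So are the entries of $nW_i$, the $n\bar b_{ij}$, the diagonal entries of $\Omega_i$, and the off-diagonal entries of $n\Omega_i$.

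In the notation of Lemma B.5,

$$
\|\partial_ES_{ij}(\hat p)-\partial_ES_{ij}(p)\|\le3\kappa_{ij}(E)\max_e|\hat p_e-p_e| .
$$

That lemma gives $\sum_{E\neq\emptyset}\kappa_{ij}(E)\le C$, $\sum_{E\ne\emptyset}\kappa_{ij}(E)^2\le C/n$ and $\sum_{ij}\kappa_{ij}(e)\le C$. Therefore $s_{ij}$, $n\mathcal V_{ij}$, $n\mathcal C_{ij}$ and $\tilde q_e$ are estimated uniformly consistently as well. It follows that $n(\hat B_n-B_n)$, $\hat J_n-J_n$ and $\hat\Sigma_n-\Sigma_n$ are $o_p(1)$. Combining this with (A.6) and Step 2 completes the proof. ∎

### A.3 Proofs in Section 5

**Proof of Proposition 5.1.** Cell averages satisfy Assumption 3(b).

*Assumption 2.* Let $\tilde\Psi$ be $\Psi$ with $(\tilde u,\tilde A)$ in place of $(u,A)$, so that $|\tilde\Psi-\Psi|\le C$. Put $\omega(x)=\Phi'\mathbf Z'x/(n-1)$ and $k_n=(n-1)^2/(2(n-2))$. Completing the square gives

$$
x't(\omega)-\sum_j\chi(x_j)-k_n\omega'\Lambda\omega=\tilde\Psi(x)-k_n(\omega-\omega(x))'\Lambda(\omega-\omega(x)).
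$$

Since $\chi''\geq1/\bar f$, the left side is at most $(n-1)\Pi(\omega)-\|x-F(t(\omega))\|^2/(2\bar f)$, with equality at $x=F(t(\omega))$.

Let $x^*=F(t(\omega^*))$. Stationarity gives $\Lambda\omega^*=\Lambda\omega(x^*)$, so $\tilde\Psi(x^*)=(n-1)\Pi(\omega^*)$. For arbitrary $x$, take $\omega=(\omega_+(x),\omega_-^*)$. The right side of the display is then at least $\tilde\Psi(x)$, and hence

$$
\tilde\Psi(x^*)-\tilde\Psi(x)\ge(n-1)[\Pi(\omega^*)-\Pi(\omega)]+\|x-F(t(\omega))\|^2/(2\bar f).
$$

Consider any sequence of individuals and points with $\Psi(x)\ge\max\Psi-o(n)$. By (R1), $\Lambda(\omega-\omega^*)\to0$, and then $\|x-x^*\|_1=o(n)$. This applies to $\pi$ as well, which proves Assumption 2(i).

It also gives $\|h-t(\omega^*)\|_\infty\to0$, so $\|DA-\tilde D\tilde A\|\to0$. By (R2), the matrix

$$
(I-\tilde D\tilde A)^{-1}=I+\frac{1}{n-2}\tilde D\mathbf Z\Big(I_T-\frac{V\mathbf Z'\tilde D\mathbf Z}{n-2}\Big)^{-1}V\mathbf Z'
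$$

is bounded. Assumption 2(ii) follows.

*Assumption 4.* Suppose that the rank condition fails. Because $z_{ij}$ depends only on types, there are unit vectors $v_n$ with $\max_{ij}|z_{ij}'v_n|\to0$ along a subsequence. Fix a small $t>0$. At $\theta=\theta_0+tv_n$ and beliefs $p$, the coefficients in (2.1) are $u+t\dot u$ and $A+t\dot A$. By (2.3) and Theorem 3.1(ii), $\|\dot u+\dot A\pi\|_\infty=o(1)$.

Let $g$ be the best response at $\theta$, and let $x=F(u+t\dot u+(A+t\dot A)g)$. Lemma B.2 does not use Assumption 2, so it applies at $\theta$. It shows that, w.h.p., $x$ maximizes the perturbed $\Psi$ up to $O(\eta_nn)$. It also shows that $w'(g-x)=O(\eta_n)$ for any given $w$ with entries $O(1/n)$.

The perturbation changes $\Psi$ by at most $Ctn$. Given $\delta>0$, Assumption 2(i) therefore yields $\|x-\pi\|_1\le\delta n$ once $t\le\delta$ is small enough. With $d=x-\pi$, we have $x=F(h+Ad+t\dot Ad+o(1))$. Hence $\|d\|_\infty\le C\delta+o(1)$ and

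$$
\|(I-DA)d\|_\infty\le C\delta\|d\|_\infty+o(1).
$$

For small $\delta$, this forces $\|d\|_\infty=o(1)$. Thus $w'(\mathbb Eg-p)=o(1)$, and the moment in (R3) tends to zero at distance $t$ from $\theta_0$. This is a contradiction. ∎

**Proof of Proposition 5.2.** Let $p$ be the equilibrium link probability and $v=2\gamma_1p$. Then $A=v(\mathbf 1\mathbf 1'-I)/(n-2)$, and Proposition 3.1 applies. For the logistic law, $f_j=\sigma_j^2$ and $\dot f_j=f_j(1-2\pi_j)$, and $vf_j\to\lambda$. Diagonalizing $A$ gives, up to $o(1)$ and for $j\ne k$,

$$
nM_{jk}=\frac v{1-\lambda},\qquad nM_{jj}=\frac{v\lambda}{1-\lambda},\qquad nW_{jk}=nW_{jj}=\frac{v\lambda}{(1-\lambda)^2}.
$$

By (3.1), $F^{-1}(p)=\beta_0+vp+(\frac12-p)(M_{jj}+W_{jj})+o(1/n)$. The right side of (5.1), evaluated at $p$, is therefore

$$
\beta_0+\frac{v(\frac12-p)}{n}\Big(\frac{\lambda}{1-\lambda}+\frac{\lambda}{(1-\lambda)^2}+1\Big)+o(1/n)=\beta_0+\frac{v(\frac12-p)}{n(1-\lambda)^2}+o(1/n).
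$$

Equation (3.2) and the Lyapunov argument above give $n(\bar G-p)\xrightarrow{d}\mathcal N(0,\bar p(1-\bar p)/(1-\lambda)^2)$. The derivative of (5.1) at $p$ converges to $(1-2\lambda)/(\bar p(1-\bar p))$. The delta method gives the stated limit.

At the numerical values, the best-response probability to a common belief $p$ is continuous in $p$. By Theorem 3.1, it converges to the solution $\pi(p)$ of $\pi=F(\beta_0+3p\pi)$. We have $\pi(0.8)=0.8$, with slope $\lambda/(1-\lambda)\ne1$ because $\lambda=0.384$. The intermediate value theorem gives fixed points that converge to $0.8$. ∎

## B Additional Lemmas

### B.1 Lemmas for Section 3

Assumption 1 is maintained throughout.

**Lemma B.1 (Covering).** *There is a nonrandom set $\mathcal Y\subset[-K,K]^{n-1}$ with $\log|\mathcal Y|\le C\eta_n^{-2}\log^2n$ and the following property. If $r>0$ and $\|d\|_1\le nr$, then $\|Ad-ry^0\|_\infty\le\eta_nr$ for some $y^0\in\mathcal Y$.*

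*Proof.* The vector $Ad/r$ is a convex combination of zero and the columns of $\pm nA$. Draw $k=\lceil C\eta_n^{-2}\log n\rceil$ of these vectors independently with the corresponding weights. By Hoeffding's inequality and a union bound over coordinates, their average is within $\eta_n$ of $Ad/r$ in every coordinate with positive probability. Let $\mathcal Y$ consist of all such averages. There are at most $(2n)^k$. ∎

For a pinned optimum $g$, write

$$
y=A(g-\pi),\qquad x=F(h+y),\qquad r=\max\{\|y\|_\infty,r_n\}.
$$

For large $n$ we have $r\le K$.

**Lemma B.2 (Uniform approximation).** *Let $w$ be nonrandom with $\|w\|_\infty\le1/n$. W.h.p., all pinned optima simultaneously satisfy*

*(a) $\|g-Y\|_1\le Cnr$;*

*(b) $|w'(g-x-\xi)|\le C\eta_nr$;*

*(c) $\Psi(x)\ge\Psi(\pi)-C\eta_nn$.*

*Proof.* No single-link deviation is profitable, so

$$
1\{\epsilon_j<h_j+y_j\}\le g_j\le1\{\epsilon_j\le h_j+y_j\},\qquad j\notin\mathcal J.\tag{B.1}
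$$

*Part (a).* Apply Hoeffding's inequality at the radii $2^kr_n$, $k\ge0$, and use monotonicity between them. W.h.p., $\#\{j:|\epsilon_j-h_j|\le t\}\le Cnt$ for all $t\ge r_n$. By (B.1), $\|g-Y\|_1\le C_1nr$ for some $C_1\ge1$.

*Part (b).* By splitting $w$ into its positive and negative parts, we may assume $w\ge0$. Write $y=A\xi+A(g-Y)$. We cover the second term and remove one block of shocks at a time from the first.

Let $\bar r$ be the smallest number $2^kr_n\ge C_1r$. It has $O(\log n)$ possible values. By part (a) and Lemma B.1, some $y^0\in\mathcal Y$ satisfies $\|A(g-Y)-\bar ry^0\|_\infty\le\eta_n\bar r$.

Partition the coordinates into at most $2\eta_n^{-2}$ blocks $\mathcal B$ of size at most $\eta_n^2n$. Let $\xi^{\mathcal B}$ be $\xi$ with the coordinates in $\mathcal B$ set to zero. By Hoeffding's inequality, w.h.p. every block satisfies

$$
\|A\xi^{\mathcal B}\|_\infty\le r_n,\qquad \|A(\xi-\xi^{\mathcal B})\|_\infty\le\eta_nr_n .
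$$

For $j\in\mathcal B$, the coordinate $y_j$ thus lies strictly between the two values

$$
y_j^\pm=(A\xi^{\mathcal B})_j+\bar ry_j^0\pm3\eta_n\bar r .
$$

Define $\nu_j(t)=1\{\epsilon_j\le h_j+t\}-F(h_j+t)-\xi_j$. For fixed $t$, this variable is bounded and centered, with variance at most $\bar f|t|$. By (B.1),

$$
\nu_j(y_j^-)-C\eta_n\bar r\le g_j-x_j-\xi_j\le\nu_j(y_j^+)+C\eta_n\bar r,\qquad j\in\mathcal B\setminus\mathcal J.\tag{B.2}
$$

Now fix $\mathcal B$, $\bar r$, $y^0$ and the sign. Condition on the shocks outside $\mathcal B$, on the event $\|A\xi^{\mathcal B}\|_\infty\le r_n$ that they determine. The variables $\nu_j(y_j^\pm)$, $j\in\mathcal B$, are then independent and centered, with variances at most $C\bar r$. By Bernstein's inequality, the conditional probability that

$$
\Big|\sum_{j\in\mathcal B}w_j\nu_j(y_j^\pm)\Big|>\eta_n^3\bar r
$$

is at most $2\exp(-c\eta_n^4n\bar r)\le2\exp(-cn^{1/4})$. Since $\log|\mathcal Y|\le Cn^{1/8}\log^2n$, w.h.p. this event occurs for no choice of $\mathcal B$, $\bar r$, $y^0$ and the sign.

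Multiply (B.2) by $w_j$ and sum over all blocks. The pinned coordinates contribute $O(1/n)$, which is $O(\eta_nr_n)$. This proves part (b).

*Part (c).* Compare $g$ with the vector that equals $g$ on $\mathcal J$ and $Y$ elsewhere. The shocks in $\mathcal J$ cancel. Optimality and (B.1) give

$$
0\le\sum_j\big([h_j+y_j-\epsilon_j]_+-[h_j-\epsilon_j]_+\big)-\tfrac12g'Ag+\tfrac12\pi'A\pi-\tfrac12\xi'A\xi+O(1).
$$

The summands are bounded and Lipschitz in $y_j$, and $y$ is within $\eta_n$ of $\mathcal Y$ in the supremum norm. By Hoeffding's inequality and a union bound over $\mathcal Y$, w.h.p. the sum differs by $O(\eta_nn)$ from

$$
\sum_j\int_{h_j}^{h_j+y_j}F(t)\,dt=(h+y)'x-\sum_j\chi(x_j)-h'\pi+\sum_j\chi(\pi_j).
$$

Using $h+y=u+Ag$, we obtain

$$
0\le\Psi(x)-\Psi(\pi)-\tfrac12(g-x)'A(g-x)-\tfrac12\xi'A\xi+O(\eta_nn).
$$

W.h.p. $\|A\xi\|_\infty\le r_n$. Part (b), applied to the rows of $A/K$, then gives $\|A(g-x)\|_\infty\le C\eta_n$. Both quadratic forms are thus $O(\eta_nn)$. ∎

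**Lemma B.3 (Linear representation).** *Suppose that Assumption 2 holds. Then $M$ is symmetric with entries $O(1/n)$, and $L$ has bounded absolute row and column sums. For nonrandom $w$ with $\|w\|_\infty\le1/n$, w.h.p. all pinned optima satisfy (A.2) and*

$$
\|y\|_\infty\le2r_n,\qquad |w'(g-\pi-L\xi)|\le C\eta_nr_n .
$$

*Proof.* We have $M=A+ALDA$, where $LD=(D^{-1}-A)^{-1}$ is symmetric and bounded. The columns of $A$ have Euclidean norm $O(n^{-1/2})$. This proves the claims about $M$, and $L=I+DM$ gives the claim about $L$. Hoeffding's inequality gives $\|M\xi\|_\infty\le r_n$ w.h.p.

Fix $\delta>0$. By Lemma B.2(c) and Assumption 2(i), w.h.p. $\|x-\pi\|_1\le\delta n$. Since $y=A(x-\pi)+A(g-x)$, it follows that $r\le K\delta+C\eta_n$. Next,

$$
(I-DA)(g-\pi)=\xi+(g-x-\xi)+(x-\pi-Dy),
$$

and the last term is $O(r^2)$ coordinatewise. Applying Lemma B.2(b) to a multiple of $L'w$ yields

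$$
|w'(g-\pi-L\xi)|\le C(\eta_nr+r^2).
$$

Taking for $w$ the rows of $A/K$ gives $\|y-M\xi\|_\infty\le C(\eta_nr+r^2)$. Hence $r\le r_n+C(\eta_n+r)r$. For small $\delta$ and large $n$, this implies $r\le2r_n$. The remaining claims follow because $r_n\le\eta_n$ for large $n$. ∎

**Lemma B.4 (Response to pinning).** *Suppose that Assumption 2 holds. For $j\in\mathcal J$, uniformly in $a$,*

$$
\mathbb E(AG^a)_j-\mathbb E(AG^0)_j=\sum_{k\in\mathcal J}M_{jk}a_k+O(\eta_nr_n^2).
$$

*Proof.* A shock outside $[-2K,2K]$ forces the corresponding unpinned link, and its exact value affects no choice. The joint law of $Y$ and the pinned optima therefore depends on $F$ only through its restriction to this interval. By altering $F$ outside $[-2K-1,2K+1]$, we may assume that $\log f$ is Lipschitz.

Let $v=\sum_{k\in\mathcal J}a_kA_{\cdot k}$, which has entries $O(1/n)$. Pinning at $a$ instead of $0$ adds $v$ to the linear coefficients of the free links. Thus

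$$
(AG^a)_j(\epsilon)=(AG^0)_j(\epsilon-v)+v_j .
$$

Write $(AG^0)_j=(A\pi)_j+(M\xi)_j+R(\epsilon)$. By Lemma B.3, $\|R\|_{L^2}=O(\eta_nr_n)$.

The law of $\epsilon-v$ has density $\ell=\prod_lf(\epsilon_l+v_l)/f(\epsilon_l)$ relative to that of $\epsilon$. The factors are independent, have mean one, and equal $1+O(1/n)$. Hence $\mathbb E(\ell-1)^2=O(1/n)$. By the Cauchy–Schwarz inequality,

$$
|\mathbb ER(\epsilon-v)-\mathbb ER(\epsilon)|=|\mathbb E[(\ell-1)R]|=O(n^{-1/2}\eta_nr_n).
$$

Under the same shift, the mean of $(M\xi)_j$ changes by

$$
\sum_lM_{jl}\big(F(h_l+v_l)-F(h_l)\big)=(MDv)_j+O(n^{-2}).
$$

Since $A+MDA=M$, we have $v_j+(MDv)_j=\sum_{k\in\mathcal J}M_{jk}a_k$. ∎

### B.2 Lemmas for Section 4

Assumptions 1–3 are maintained throughout. Each $S_{ij}$ is a polynomial with vector coefficients. Its monomials are products of one, two or three links with distinct senders, and none contains the link $ij$.

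Let $\kappa_{ij}(E)$ be the sum of the norms of the coefficients of all monomials that contain the set of links $E$. It bounds $\|\partial_ES_{ij}\|$ on $[0,1]^N$. Because the degree is at most three,

$$
\sum_{E\ni e}\kappa_{ij}(E)\le4\kappa_{ij}(e).
$$

**Lemma B.5 (Influence of a link).** *For distinct links $e$ and $e'$,*

$$
\sum_e\kappa_{ij}(e)\le C,\qquad \kappa_{ij}(e)\le\frac Cn,\qquad \sum_{ij}\kappa_{ij}(e)\le C,\qquad \sum_{ij}\kappa_{ij}(\{e,e'\})\le\frac Cn .
$$

*Proof.* Each term of $Z_{ij}$ or $Z_{ji}$ is a copy of one of finitely many patterns on $m\in\{3,4\}$ individuals, including $i$ and $j$. Its coefficient is $O(n^{2-m})$. No pattern contains a link between $i$ and $j$, or both directions of a link. Fixing the pair $ij$, or fixing one link, determines two individuals. Fixing both, or fixing two links, determines at least three. Summing over the remaining individuals gives the four bounds. For the pooled average, the first three bounds are in Assumption 3(b), and the fourth sum is zero. ∎

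**Lemma B.6 (Moments of the first step).** *We have $\mathbb E\Delta_{ij}=0$ and $\mathbb E\|\Delta_{ij}\|^m=O(r_n^m)$ for every fixed $m\ge2$. Moreover, $\mathcal V_{ij}$ and $\mathcal C_{ij}$ are $O(1/n)$, and*

$$
\mathbb E[\Delta_{ij}\Delta_{ij}']=\mathcal V_{ij}+O(n^{-2}),\qquad \mathbb E[\Delta_{ij}\tilde G_{ij}]=\mathcal C_{ij},\qquad \mathbb E[\Delta_{ij}\Delta_{ij}'\tilde G_{ij}]=o(1/n).
$$

*Proof.* Drop the index $ij$ on $S$, $\Delta$ and $\kappa$. The polynomial $S$ is affine in each of the independent rows, so $\mathbb E\Delta=0$. Revealing the rows in order writes $\Delta$ as a sum of martingale differences

$$
d_k=\sum_l\partial_{kl}S(G_1,\dots,G_{k-1},p_k,\dots,p_n)\,\tilde G_{kl}.
$$

By Theorem 3.1(iii), their conditional second moments sum to at most $C\sum_e\kappa(e)^2\le C/n$. By Theorem 3.1(i), applied conditionally on the earlier rows, $\max_k\|d_k\|=O(r_n)$ w.h.p. The moment bound follows from the martingale inequality of Burkholder (1973, Theorem 21.1), applied to each coordinate:

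$$
\mathbb E\Big|\sum_kd_k\Big|^m\le C_m\,\mathbb E\Big(\sum_k\mathbb E[d_k^2\mid G_1,\dots,G_{k-1}]\Big)^{m/2}+C_m\,\mathbb E\max_k|d_k|^m .
$$

Next write $\Delta=\sum_{E\ne\emptyset}\partial_ES\,\tilde G_E$, where $\tilde G_E=\prod_{e\in E}\tilde G_e$. The moment $\mathbb E[\tilde G_E\tilde G_{E'}]$ vanishes unless $E$ and $E'$ have the same senders. In that case it is a product of entries of the matrices $\Omega_k$, with a factor $O(1/n)$ for each row in which $E$ and $E'$ differ.

Pairs that differ in at least two rows contribute $O(n^{-2})$ to $\mathbb E[\Delta\Delta']$. Pairs that differ in one row and share a link contribute at most $Cn^{-1}\sum_e\kappa(e)^2=O(n^{-2})$. The remaining pairs have $|E|=|E'|=1$ or $E=E'$, and they sum to $\mathcal V_{ij}$. The same expansion gives $\mathbb E[\Delta\tilde G_{ij}]=\mathcal C_{ij}$. Both quantities are $O(1/n)$ by Lemma B.5.

For the last moment, condition on all rows except row $i$. Then $\Delta=\Delta^0+\Delta^1$, where $\Delta^0$ is the conditional mean. Each coordinate of $\Delta^1$ has the form $w'\tilde G_i$, with $w_j=0$ and $\|w\|_\infty\le C/n$. The term in $\Delta^0\Delta^{0\prime}\tilde G_{ij}$ has mean zero. The cross terms have mean $O(r_n/n)$ by Theorem 3.1(iii). Finally, Theorem 3.1(i) gives, for two such vectors $w$ and $\bar w$,

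$$
\mathbb E[(w'\tilde G_i)(\bar w'\tilde G_i)\tilde G_{ij}]=\mathbb E[(w'L_i\xi_i)(\bar w'L_i\xi_i)\xi_{ij}]+O(\eta_nr_n^2+r_n^3).
$$

The expectation on the right is $O(n^{-2})$, because the coordinates of $\xi_i$ are independent and centered. ∎

**Lemma B.7 (Linearization of the score).** *The remainder $\mathcal R(G)=\mathcal T(G)-\sum_e\tilde q_e(G_e-p_e)$ satisfies $\mathbb E\|\mathcal R-\mathbb E\mathcal R\|^2=o(n^2)$.*

*Proof.* Let $G^{(k)}$ be $G$ with row $k$ replaced by $p_k$. The Efron–Stein inequality for independent rows gives

$$
\mathbb E\|\mathcal R-\mathbb E\mathcal R\|^2\le\sum_k\mathbb E\|\mathcal R(G)-\mathcal R(G^{(k)})\|^2 .
$$

We show that each summand is $o(n)$. Fix $k$ and put

$$
\delta_{ij}=S_{ij}(G)-S_{ij}(G^{(k)})=\sum_l\partial_{kl}S_{ij}(G^{(k)})\tilde G_{kl}.
$$

Since $\psi_{ij}$ is affine in its first argument, Taylor's theorem gives $\mathcal R(G)-\mathcal R(G^{(k)})=R_1+R_2+O(R_3)$, where

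$$
R_1=\sum_l\big(\partial_{kl}\mathcal T(G^{(k)})-\tilde q_{kl}\big)\tilde G_{kl},\qquad R_2=\sum_j\tilde G_{kj}\nabla_{s'}q_{kj}\big(S_{kj}(G^{(k)})\big)\delta_{kj},\qquad R_3=\sum_{ij}\|\delta_{ij}\|^2 .
$$

*Step 1: $R_1$.* Row $k$ is independent of $G^{(k)}$ and $\|\Omega_k\|\le C$. It thus suffices to show that $\partial_e\mathcal T(G^{(k)})-\tilde q_e\to0$ in $L^2$, uniformly in $e$. For $g\in[0,1]^N$,

$$
\partial_e\mathcal T(g)=q_e(S_e(g))+\sum_{ij}\nabla_{s'}\psi_{ij}(g_{ij},S_{ij}(g))\,\partial_eS_{ij}(g).
$$

We have $S_{ij}(G^{(k)})-s_{ij}=\mathbb E[\Delta_{ij}\mid G^{(k)}]$. By Lemmas B.5 and B.6, $\partial_e\mathcal T(G^{(k)})$ is therefore within $O(r_n)$ in $L^2$ of $\mathcal P_e(G^{(k)})$, where

$$
\mathcal P_e(g)=q_e+\sum_{ij}\nabla_{s'}\psi_{ij}(g_{ij},s_{ij})\,\partial_eS_{ij}(g).
$$

Because $S_{ij}$ does not involve $g_{ij}$, the polynomial $\mathcal P_e$ is affine in each coordinate and does not involve $g_e$. For $e'\ne e$, its derivative in $g_{e'}$ is bounded by

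$$
\lambda_{e'}=C\kappa_{e'}(e)+C\sum_{ij}\kappa_{ij}(\{e,e'\}).
$$

Lemma B.5 gives $\lambda_{e'}\le C/n$ and $\sum_{e'}\lambda_{e'}\le C$.

Replace $G_{e'}$ by $Y_{e'}$ for all links outside row $k$. By Theorem 3.1(i), this changes $\mathcal P_e(G^{(k)})$ by $O(r_n^{1/2})$ in $L^2$. The $Y_{e'}$ are independent, so the result has variance at most $C\sum_{e'}\lambda_{e'}^2=O(1/n)$. Since $\pi-p=O(1/n)$, its mean is $\mathcal P_e(p)+O(1/n)$. By (A.4), this is $\tilde q_e+O(1/n)$. Hence $\mathbb E\|R_1\|^2=O(nr_n)$.

*Step 2: $R_2$.* Condition on the other rows. Each coordinate of $R_2$ is $\tilde G_k'Q\tilde G_k$ for a fixed matrix $Q$ with entries $O(1/n)$. Put $d=\tilde G_k-\xi_k$. W.h.p., $\|d\|_1=O(nr_n)$ and $\|Q\xi_k\|_\infty+\|Q'\xi_k\|_\infty=O(r_n)$. Therefore

$$
|\tilde G_k'Q\tilde G_k|\le|\xi_k'Q\xi_k|+Cnr_n^2 .
$$

Independence gives $\mathbb E(\xi_k'Q\xi_k)^2=O(1)$. Hence $\mathbb E\|R_2\|^2=O(\log^4n)$.

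*Step 3: $R_3$.* By Lemma B.5 and $\|\Omega_k\|\le C$,

$$
\mathbb ER_3\le C\sum_{ij}\sum_l\kappa_{ij}(kl)^2\le C .
$$

We also have $\sum_{ij}\|\delta_{ij}\|\le Cn$ always, and $\max_{ij}\|\delta_{ij}\|=O(r_n)$ w.h.p. Thus $R_3=O(nr_n)$ w.h.p., and $\mathbb ER_3^2=O(nr_n)$.

All three second moments are $o(n)$, uniformly in $k$. ∎

## References

Basak, A. and S. Mukherjee (2017). Universality of the mean-field for the Potts model. *Probability Theory and Related Fields* 168, 557–600.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1, 19–42.

Chatterjee, S. and A. Dembo (2016). Nonlinear large deviations. *Advances in Mathematics* 299, 396–450.

Comola, M. and A. Dekel (2023). Estimating network externalities in undirected link formation games. Working paper, since published in the *Journal of Applied Econometrics*.

de Paula, Á., S. Richards-Shubik and E. Tamer (2018). Identifying preferences in networks with bounded degree. *Econometrica* 86, 263–288.

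Gao, W. Y. and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85, 1033–1063.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72, 1295–1319.

Jackson, M. O., T. Rodriguez-Barraquer and X. Tan (2012). Social capital and social quilts: Network patterns of favor exchange. *American Economic Review* 102, 1857–1897.

Lee, S., N. Deb and S. Mukherjee (2025). Fluctuations in random field Ising models. arXiv:2503.21152.

Leung, M. P. (2015). Two-step estimation of network-formation models with incomplete information. *Journal of Econometrics* 188, 182–195.

Mézard, M., G. Parisi and M. A. Virasoro (1987). *Spin Glass Theory and Beyond*. World Scientific.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, École Polytechnique.

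Ridder, G. and S. Sheng (2020). Two-step estimation of a strategic network formation model with clustering. arXiv:2001.03838. Numbering refers to the revised version with this title.

Sheng, S. (2020). A structural econometric analysis of network formation games through subnetworks. *Econometrica* 88, 1829–1858.

Strauss, D. and M. Ikeda (1990). Pseudolikelihood estimation for social networks. *Journal of the American Statistical Association* 85, 204–212.

Thouless, D. J., P. W. Anderson and R. G. Palmer (1977). Solution of "Solvable model of a spin glass". *Philosophical Magazine* 35, 593–601.

Wu, S. (2024). Two-step estimation of network formation models with unobserved heterogeneities and strategic interactions. arXiv:2404.12581.
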